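# How Far Can Label Granularity Go? Bounds for Every Grouping of Subclasses in a Hierarchical Two-Layer Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which label spaces make a network accurate on hard samples in the hierarchical model of Hong et al. (2023). They compared one label per superclass with one label per subclass. We treat every grouping of the $k$ subclasses of each superclass into labels, keeping their two-layer ReLU network, SGD algorithm and readout without finetuning. We assume unit-amplitude features and $\mathrm{polylog}(d)\le k\le d^{1/5}$.

Suppose that a fraction of about $\gamma$ of each superclass lies outside its largest label, and that hard samples carry a distractor of relative strength $\rho$. We prove that 1) if $\gamma$ is below a small constant and $\rho\ge C\gamma$, full-amplitude distractors cause constant error from the onset of learning through any polynomial time, *whatever the number of labels*; and 2) if $\rho\ln k=o(\gamma)$, *every* such labeling reaches error $o(1)$ in the training time that Hong et al. use for subclass labels. With two labels per superclass and longer training, $\rho=o(\gamma)$ suffices, so the lower bound has the right order. Furthermore, for $g\ge2$ equal labels per superclass with $k/g\to\infty$, we determine up to a factor $1+o(1)$ the time needed to withstand a full-amplitude distractor of constant strength.

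## 1 Introduction

Pretraining on fine-grained labels often improves accuracy on a coarse target task. Hong et al. (2023; 2024) explain this in a model where each sample has a *common* feature, shared by its superclass, and a *fine-grained* feature, specific to its subclass. They show that superclass labels leave the fine-grained features unlearned, whereas subclass labels do not. The difference appears on hard samples, where the common feature is replaced by a trace of the opposite one.

Their two label spaces differ in size by a factor $k$, which suggests that size is what matters. We ask how far their positive and negative results extend across the label spaces in between. Our answer can be summarized as follows.

> In this model, when the two superclasses are labeled comparably, the distractor strength that training can overcome is governed by the share of subclasses *outside the largest label*. Among equal-size labelings, adding labels beyond two per superclass saves time.

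For example, give $k/\ln d$ subclasses of each superclass their own labels and merge the rest. Despite having about $2k/\ln d$ labels, this labeling fails at every polynomial time against a full-amplitude distractor of strength $O(1/\ln d)$. Cutting each superclass in half overcomes every constant strength in polynomial time.

Our contributions, under the assumptions of Section 4, are the following.

- (*Lower bound*) No labeling whose largest labels miss only a small fraction $\gamma$ of each superclass withstands full-amplitude distractors of strength $C\gamma$. Neither early stopping nor polynomially long training helps (Theorem 4.1).
- (*Upper bounds*) Every labeling whose largest labels miss at least a fraction $\gamma$ withstands strength $o(\gamma/\ln k)$ (Theorem 4.2). Two-way splits remove the logarithm (Theorem 4.3).
- (*Training time*) For equal labels and full-amplitude distractors of constant strength $\rho$, the error has a sharp threshold in time (Theorem 4.4). The polynomial saving from more labels ends at $k^{\rho/(1+\rho)}$ labels.

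## 2 Related Work

### 2.1 Theoretical work

The closest work is Hong et al. (2023) and its journal version (Hong et al., 2024). The data model and algorithm are theirs, and build on Allen-Zhu & Li (2022; 2023). Both versions analyze only the two extreme labelings. Li et al. (2025) also compare these extremes, for adversarial robustness on clustered data. We know of no earlier error bound for general groupings. Such groupings make the gradients on common features nearly cancel, and can switch detector neurons off. We therefore prove everything directly and use no lemma of the source.

Gradient starvation (Pezeshki et al., 2021) and simplicity bias (Shah et al., 2020) describe how one feature suppresses another. Sagawa et al. (2020) and Nagarajan et al. (2021) show that a minimum-norm classifier may follow a shortcut and treat a minority as exceptions. This idea underlies our lower bound. Our norm estimate adapts a standard homogeneity argument from work on implicit bias (Soudry et al., 2018; Lyu & Li, 2020). Convergence to a maximum-margin direction would not suffice here, because the bound must hold at every stopping time.

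### 2.2 Experimental work

Chen et al. (2018) report gains from finer labels, while Huh et al. (2016) find that far fewer ImageNet classes retain much of the transfer performance. Pirovano et al. (2025) show that the gain depends on how subclasses are grouped. Mehta & Bonner (2026) find that eight classes can match a thousand in alignment with neural data. Our results concern an idealized model, and we report no experiments.

## 3 Problem Formulation and Intuition

### 3.1 Notations and methodology

Each superclass $y\in\{+,-\}$ has $k$ subclasses. A **labeling** partitions the subclasses of each superclass into nonempty labels. Let $L$ be the total number of labels and $K_y$ the size of the largest label in $y$. Define
$$\gamma_y=\frac{k-K_y+1}{k},\qquad \gamma_{\min}=\min_y\gamma_y,\qquad \gamma_{\max}=\max_y\gamma_y .$$
Superclass labels have $\gamma_y=1/k$, and subclass labels have $\gamma_y=1$. The network has one output $F_j$ per label, called a *head*. It predicts the superclass with the larger value of $\widehat F_y=\max_{j\text{ in }y}F_j$.

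### 3.2 Why should the largest label matter?

A network can fit the labels by learning all $k$ fine-grained features. It can instead let the common feature vote for the largest label, and learn only the $\gamma k$ exceptions. The second solution has much smaller norm when $\gamma$ is small. The fine-grained features inside the largest label then receive only enough gradient to balance the exceptions, and end up weaker than the common feature by a factor of order $\gamma$. How the exceptions are labeled does not enter this calculation.

## 4 Theory of General Labelings

### 4.1 Data distribution

The $2k+2$ **features** $v_y,v_{y,c}\in\mathbb R^d$ are orthonormal. A sample has $P$ patches, each with independent additive noise $\zeta\sim\mathcal N(0,\sigma_\zeta^2I)$.

**Definition 4.1 (Samples).** In an **easy sample** of subclass $(y,c)$, each patch carries $v_y$ with probability $s^*/P$. Each remaining patch carries $v_{y,c}$ with the probability that makes the expected number of such patches $s^*$. All other patches are pure noise.

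In a **hard sample**, the $v_y$-patches become noise. A binomial number $n^\dagger$ of noise patches, with mean $s^\dagger$, carry the distractor $\alpha v_{-y}$. One further noise patch is replaced by $\zeta^*\sim\mathcal N(0,\sigma_{\zeta^*}^2I)$. The **distractor strength** is $\rho=\alpha s^\dagger/s^*$, and *full amplitude* means $\alpha=1$.

Test errors refer to a uniformly random subclass.

### 4.2 Learner assumptions

Head $j$ computes
$$F_j(X)=\sum_{r=1}^m\sum_{p=1}^P\big(\langle w_{j,r},x_p\rangle+b_{j,r}\big)_+ .$$
Weights start as $\mathcal N(0,\sigma_0^2I)$, and biases start at $-\vartheta$, where $\vartheta=\sigma_0\sqrt{(2+2c_0)\ln d}$. Each step draws $N/2k$ fresh easy samples per subclass. The weights move by $-\eta/(NP)$ times the gradient of the summed cross-entropy. Each bias then decreases by $\|\Delta w_{j,r}\|/\ln^5d$.

As $d\to\infty$, with a constant $c_0\in(0,0.1)$, we assume:

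- $\ln^{15}d\le s^*\le\mathrm{polylog}(d)$ and $(s^*)^2\le k\le d^{1/5}$;
- $\sqrt d\le P\le\mathrm{poly}(d)$, $kd\le N\le\mathrm{poly}(d)$ and $m=\Theta(d^{1+2c_0})$;
- $1/\mathrm{poly}(d)\le\sigma_0\le d^{-3}$ and $\eta=\Theta(\sigma_0)$;
- $\sigma_\zeta=d^{-1/2}\ln^{-10}d$ and $\sigma_{\zeta^*}\le\ln^{-7}d$;
- $\ln^{-4}d\le\alpha\le1$ and $1\le s^\dagger\le\mathrm{polylog}(d)$.

This is the source's fine-grained training procedure, applied to every labeling. We restrict its setting by fixing the patch amplitudes (its $\iota=0$) and by lowering its bound $k\le d^{0.4}$. We enlarge its class of hard samples, which satisfy $\alpha s^\dagger=O(1/\ln d)$.

Put $n=m\Pr[\mathcal N(0,\sigma_0^2)\ge\vartheta]=\Theta(d^{c_0}/\sqrt{\ln d})$. We measure step $t$ by the **time**
$$\tau=ht,\qquad h=\frac{\eta n(s^*)^2}{2kP}.$$
The source stops fine-grained training at $\tau=\Theta(1)$. Before $\tau=1/(k\ln d)$, all outputs are still $o(1)$.

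### 4.3 Main results

Fix any polynomial time horizon. Each theorem holds with probability $1-o(1)$ over initialization and training, simultaneously for the stated times up to that horizon.

**Theorem 4.1 (Lower bound for every labeling).** *There are absolute constants $\gamma_0,C_0>0$ with the following property. If $\gamma_{\max}\le\gamma_0$, $\alpha=1$ and $\rho\ge C_0\gamma_{\max}$, then the hard-sample error is at least $1/20$ for all $\tau\ge1/(k\ln d)$.*

The source's negative result concerns the endpoint $\gamma=1/k$. This theorem also covers labelings with $\Omega(k)$ labels.

**Theorem 4.2 (Upper bound for every labeling).** *If $\rho\ln k=o(\gamma_{\min})$, then at $\tau=0.1$ the error is $o(1)$ on easy and hard samples.*

The source's hard samples have $\rho\ln k=O(1/s^*)$. Its positive conclusion thus extends from $\gamma_{\min}=1$ to every labeling with $\gamma_{\min}\gg1/s^*$.

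**Theorem 4.3 (The lower bound is attained).** *If each superclass has exactly two labels and $\rho=o(\gamma_{\min})$, then at $\tau=d$ the error is $o(1)$ on easy and hard samples.*

**Theorem 4.4 (Exact time for equal labels).** *Let each superclass have $g\ge2$ labels of size $K=k/g\to\infty$. Let $\alpha=1$, let $\rho>0$ be constant, and set*
$$\tau^*=\rho\ln K+\frac1{g-1}\left(\frac{\rho k\ln K}{g-1}\right)^{\rho}.$$
*For each fixed $\lambda\in(0,1)$, the hard-sample error is $1-o(1)$ when $1/(k\ln d)\le\tau\le(1-\lambda)\tau^*$. It is $o(1)$ when $\tau\ge(1+\lambda)\tau^*$.*

For $g=k^x$ with fixed $0<x<1$, this gives $\tau^*=k^{\max\{0,\,\rho-x(1+\rho)\}+o(1)}$. When $\rho=1$, the polynomial saving ends at $\sqrt k$ labels.

## 5 Conclusion

For comparably labeled superclasses with $\gamma\le\gamma_0$, we located the tolerable strength of full-amplitude distractors between $\gamma/\ln k$ and $\gamma$, regardless of the number of labels. Two-way splits attain the upper end.

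Several questions remain open. We do not know whether longer training removes the factor $\ln k$ for all labelings. The bounds separate when $\gamma_+$ and $\gamma_-$ have different orders. Our lower bounds use full-amplitude distractors, and we have not proved them for the source's faint ones. Finetuning, and labels that cross superclasses, are not covered.

# Appendix

## A Theory, Problem Setup

Put
$$\varepsilon=\ln^{-5}d,\qquad \delta=d^{-1/4},\qquad \nu=d^{-1/2},\qquad \kappa=\sigma_0\ln^{-6}d .$$
The letters $C$ and $c_1$ denote positive constants that may change between lines. Events of probability $d^{-\omega(1)}$ are discarded by a union bound over neurons, patches and steps.

Write $s^*\xi$ and $s^*\xi'$ for the numbers of common and fine-grained patches in a sample. By Chernoff's bound, we may condition each sample on $|\xi-1|,|\xi'-1|\le\varepsilon$.

Index neurons by $r$, and let $V_r$ be the sum of $\|\Delta w_r\|$ so far. Then $b_r=-\vartheta-\varepsilon V_r$. Gaussian concentration gives $\|w_r^{(0)}\|\le2\sigma_0\sqrt d$, and $|\langle w_r^{(0)},v\rangle|\le\sigma_0\ln d$ for every feature $v$. For fresh noise it gives
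$$|\langle w_r,\zeta\rangle|\le\kappa/2+\nu V_r,\qquad|\langle w_r,\zeta^*\rangle|\le\sigma_0\sqrt d+\varepsilon V_r.\tag{1}$$

### A.1 Initialization geometry

Call $r$ a **detector** of $v$ if $\langle w_r^{(0)},v\rangle\ge\vartheta-\kappa$. Call it a **core** detector if this inner product exceeds $\vartheta+2\kappa$.

**Lemma A.1.** *With probability $1-o(1)$, each head has $(1+O(\varepsilon))n$ detectors and $(1+O(\varepsilon))n$ core detectors of each feature. No neuron detects two features. Apart from $\zeta^*$, a neuron fires only on patches carrying the feature it detects.*

*Proof.* Moving the threshold by $O(\kappa)$ changes the Gaussian tail by a factor $1+O(\varepsilon)$. Chernoff's bound gives the counts. The expected number of neurons detecting two features is $O(Lmk^2(n/m)^2)=O(k^3/d)=o(1)$.

Fix the assignment of detectors to features. Consider the auxiliary process in which each neuron ignores all patches except those carrying its feature. Temporarily drop the condition that a detector's other feature coordinates lie below $\vartheta-\kappa$. That condition has probability $1-O(k^3/d)$, so restoring it at most doubles any failure probability.

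Take a rotation fixing $v$. Apply it to the initial weights of the $v$-detectors and to the noise on all $v$-patches. This preserves their law and every preactivation, and it rotates the updates of the $v$-detectors. Hence the component of $w_r-w_r^{(0)}$ in $v^\perp$ has a rotation-invariant law. For every other feature $v'$, it follows that
$$|\langle w_r-w_r^{(0)},v'\rangle|\le\nu V_r\ln d .$$

By (1), the preactivation on any ignored patch is at most $-\kappa/2+(\nu\ln d+\nu-\varepsilon)V_r<0$. By induction on the steps, the auxiliary and true processes coincide. The same bound applies to test patches. ∎

### A.2 Feature responses

Fix a superclass $y$. From now on $c$ ranges over its subclasses, $\ell(c)$ is the label of $c$, and $c\in j$ means $\ell(c)=j$. For a detector of $v$, put
$$x_r=s^*n\big(\langle w_r,v\rangle+b_r-2\kappa-\nu V_r\big),$$
interpolated linearly in $\tau$. Define two kinds of **response**:

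- $A_j=\frac1n\sum_r(x_r)_+$, summed over the $v_y$-detectors of a head $j$ in $y$;
- $B_c=\frac1n\sum_r(x_r)_+$, summed over the $v_{y,c}$-detectors of head $\ell(c)$.

Write $\theta=(A,B)$. Initially every coordinate is $O(d^{-2})$.

For subclass $c$, define ideal logits $z_j=\xi A_j+\xi'B_c\mathbf 1\{c\in j\}$ for heads in $y$, and $z_j=0$ for the other heads. Let $p_{c,j}$ be their softmax, and set
$$\beta_c=\mathbb E\,\xi'(1-p_{c,\ell(c)}),\qquad H_j^\uparrow=\sum_{c\in j}\mathbb E\,\xi(1-p_{c,j}),\qquad H_j^\downarrow=\sum_{c\notin j}\mathbb E\,\xi\,p_{c,j},$$
$$G_j=H_j^\uparrow-H_j^\downarrow,\qquad W=\sum_c\beta_c,\qquad f(\theta)=-\sum_c\mathbb E\ln p_{c,\ell(c)}.$$
The function $f$ is convex, and $-\nabla f=(G,\beta)$.

By default, $\mathbb E$ averages $(\xi,\xi')$ over the current batch samples of the subclass. In the **bounded regime**, where all responses are at most $\ln^2d$, we may instead use the true expectation, as part (c) below shows. In that regime, varying $(\xi,\xi')$ changes each $p_{c,j}$ and $1-p_{c,j}$ by a factor $1+o(1)$.

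Let $u_j$ be the velocity of $x_r$ for a $v_y$-detector of head $j$ that fires on all $v_y$-patches. Define $u_c$ likewise for $v_{y,c}$, and put $U_j=\int_0^\tau u_j$. Call head $j$ **intact** as long as $U_j$ has stayed nonnegative.

**Lemma A.2.** *While $\sum_cB_c\le k\ln^2d$ in both superclasses, the following hold.*

*(a) On easy samples, $F_j=z_j+O(\delta)$. On a hard sample of $(y,c)$,*
$$\widehat F_y=\xi'B_c+O(\delta),\qquad \widehat F_{-y}\le\frac{\alpha n^\dagger}{s^*}\max_{j\text{ in }-y}A_j+O(\delta).$$
*The second relation is an equality when $\alpha=1$.*

*(b) The velocities satisfy*
$$u_j=(1+O(\varepsilon))H_j^\uparrow-(1+O(\varepsilon))H_j^\downarrow,\qquad B_c'=(1+O(\varepsilon))\beta_c,\tag{2}$$
*together with $u_j\le G_j+O(\delta W)$ and $u_c\le\beta_c+O(\delta W)$. Moreover, $A_j'=D_ju_j$ with $0\le D_j\le2$. An intact head has $D_j=1+O(\varepsilon)$, $A_j=(1+O(\varepsilon))U_j+O(d^{-2})$, and*
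$$\sum_{c\in j}B_c\le(1+O(\varepsilon))\Big(\sum_{c\notin j}B_c+A_j\Big)+o(1).\tag{3}$$

*(c) In the bounded regime, (2) holds with true expectations, and*
$$u_j=(1+O(\varepsilon))G_j+O(\delta W).\tag{4}$$
*Two subclasses with the same label satisfy $B_c-B_{c'}\le O(\varepsilon B_c+d^{-2})$.*

*Proof.* We prove (a) and (b) together, by induction on the steps.

*Outputs.* Consider first a detector whose feature never occurs with its head's label. Its updates decrease $\langle w_r,v\rangle$, so by (1) its output on a feature patch stays $O(\sigma_0\ln d)$. These neurons contribute $O(d^{-2})$ in total. The patch $\zeta^*$ contributes at most $m\sigma_0\sqrt d\le d^{-1}$.

Each remaining detector has output $(x_r)_+/(s^*n)+O(\kappa+\nu V_r)$ on a patch of its feature. The update formula below gives $s^*nV_r=O(\int W)=O(k\ln^2d)$. The total error is therefore at most $\nu k\,\mathrm{polylog}(d)=O(\delta)$. For faint patches, use $\alpha\langle w_r,v\rangle+b_r\le\alpha(\langle w_r,v\rangle+b_r)$. This proves (a). In particular, each true softmax probability $\tilde p_j$, and its complement, is within a factor $1+O(\delta)$ of the ideal one.

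*Updates.* For a neuron of head $j$ we have $s^*n\,\Delta w_r=h\,g_r$, where
$$g_r=\frac{2k}{Ns^*}\sum_{X\text{ in batch}}\big(\mathbf 1\{X\text{ has label }j\}-\tilde p_j(X)\big)\sum_{p:\ r\text{ fires}}x_p .$$
Thus $x_r'=\langle g_r,v\rangle-(\varepsilon+\nu)\|g_r\|$.

One step changes $x_r/(s^*n)$ by $O(\eta s^*/P)=o(\kappa)$. So if $x_r>0$ at any point of a step, (1) shows that $r$ fires on every $v$-patch in that step. For such a common detector,
$$\langle g_r,v\rangle=(1+O(\delta))H_j^\uparrow-(1+O(\delta))H_j^\downarrow .$$
Every common detector of head $j$ has $\|g_r\|\le2(H_j^\uparrow+H_j^\downarrow)=O(W)$. For a fine-grained detector, replace $H_j^\uparrow$ by $\beta_c$ and $H_j^\downarrow$ by $0$. Interpolation changes these quantities by a relative $O(hk)=o(\delta)$. This gives the formulas for $u_j$ and $u_c$.

The factor $D_j$ is the number of detectors with $x_r>0$, divided by $n$. In an intact head, core detectors satisfy $x_r=x_r(0)+U_j>0$. Every detector satisfies $(x_r)_+\le U_j+O(d^{-2})$, as one sees by integrating from the last time $x_r$ was nonpositive, or from time $0$. This gives the claims about intact heads. The same reasoning applies to $B_c$, since $u_c>0$. Finally, integrate (2), using
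$$H_j^\uparrow=(1+O(\varepsilon))\sum_{c\in j}\beta_c,\qquad H_j^\downarrow\le(1+O(\varepsilon))\sum_{c\notin j}\beta_c,$$
to obtain (3).

*Bounded regime.* Each batch average now has at least $d/2$ independent terms, each comparable to its mean. Hoeffding's inequality gives relative error $O(\delta)$ for $H_j^\uparrow$, $H_j^\downarrow$ and $\beta_c$.

Replacing $\tilde p$ by $p$ changes $g_r$ by $O(\delta W)$. Given the patch counts, the noise part of $g_r$ is then Gaussian, with norm $O(W/\sqrt d)$. Hence $g_r=G_jv+O(\delta W)$ in norm, which proves (4).

If $B_c>B_{c'}$ within one label, then $\beta_c\le\beta_{c'}$. Therefore $(B_c-B_{c'})'\le O(\varepsilon)B_c'$, and integration gives the last claim. ∎

By (b), **a head stays intact if $u_j>0$ whenever $A_j\le0.1$.**

### A.3 Poly-time properties

**Lemma A.3.** *For $\gamma\in[1/k,1]$, put $\Lambda=\ln(L(1+\tau)/\gamma)$. At time $\tau$,*
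$$\|\theta\|^2\le C\Big(\Lambda\sum_cB_c+\gamma k\Big).\tag{5}$$
*Consequently $\sum_cB_c=O(k\ln d)$, and Lemma A.2 applies throughout training.*

*Proof.* Work up to the first violation of the hypothesis of Lemma A.2. Let $\mathcal E=\frac1{2n}\sum_r(x_r)_+^2$, summed over the detectors defining $\theta$. Cauchy–Schwarz gives $\|\theta\|^2\le3\mathcal E$. By Lemma A.2(b),
$$\mathcal E'=\sum_jA_ju_j+\sum_cB_cu_c\le-\langle\theta,\nabla f\rangle+O(\delta W\|\theta\|_1).$$
Since $\|\theta\|_1=O(1+\int W)=O(k\ln^2d)$, the error is $o(W)$.

The logits are linear in $\theta$, so
$$-\langle\theta,\nabla f\rangle=\sum_c\mathbb E\sum_{j\ne\ell(c)}p_{c,j}\,(z_{\ell(c)}-z_j).$$
If $0\le p\le e^{-x}$, then $px\le\Lambda p+e^{-\Lambda}$. The last display is thus at most $2\Lambda W+kLe^{-\Lambda}$. Integrating with $\Lambda$ fixed at its final value gives (5).

Taking $\gamma=1$ and applying Cauchy–Schwarz gives $\sum_cB_c\le Ck\Lambda=O(k\ln d)$. So the hypothesis is never violated. ∎

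## B Lower Bound for Every Labeling

*Proof of Theorem 4.1.* Put $\gamma=\gamma_{\max}$ and $\Lambda=\ln(L(1+\tau)/\gamma)$. Choosing $\gamma_0$ small makes $\Lambda$ exceed any required constant. In either superclass, let head 1 be the largest label. We use batch averages, so no bound on individual responses is needed. Fix $\tau>0$, and suppose that head 1 is intact up to $\tau$.

**1. (Fine-grained responses are small.)** The sum $M=A_1+\sum_{c\notin1}B_c$ has at most $\gamma k$ terms. By (3), $\sum_cB_c\le3M+1$. Then (5) gives
$$M^2\le\gamma k\|\theta\|^2\le C\gamma k\big(\Lambda(M+1)+\gamma k\big).$$
Thus $\sum_cB_c\le C\gamma k\Lambda$. At least half the subclasses in label 1 therefore satisfy
$$B_c\le C_1\gamma\Lambda\le\Lambda/100,\tag{6}$$
where $C_1$ is absolute. Call these subclasses *weak*. Since $B_c$ is increasing, (6) also holds at earlier times.

**2. (Downward pressure on head 1 is small.)** We claim that throughout $[\tau/2,\tau]$,
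$$H_1^\downarrow\le4k\,e^{1.1A_1-\Lambda/3}.\tag{7}$$

Suppose $1+\tau\le L/\gamma$. All logits are nonnegative, so $p_{c,1}\le e^{1.1A_1}/(L-1)$ for $c\notin1$. There are fewer than $\gamma k$ such subclasses, and $\gamma/L\le e^{-\Lambda/2}$. This proves (7).

Otherwise $\tau\ge e^{\Lambda/2}/2$. Step 1 gives $\int_0^\tau W\le C\gamma k\Lambda$, so some time $\tau'\le\tau/2$ has $W\le ke^{-0.49\Lambda}$. At that time some weak subclass has $\beta_c<1/4$. On one of its batch samples, head 1 therefore has the largest logit. By (6), $A_j-A_1\le0.011\Lambda$ for all $j$.

For $c\notin1$, it follows that at time $\tau'$,
$$\beta_c\ge\mathbb E\frac{\xi'}{1+e^{z_{\ell(c)}-z_1}}\ge\tfrac13e^{-0.013\Lambda-1.1B_c}.$$
Summing gives $\sum_{c\notin1}e^{-1.1B_c}\le ke^{-0.45\Lambda}$. Hölder's inequality then gives $\sum_{c\notin1}e^{-0.9B_c}\le ke^{-\Lambda/3}$, and this persists after $\tau'$. Since $p_{c,1}\le e^{1.1A_1-0.9B_c}$, (7) follows.

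**3. (The common response is large.)** Suppose $A_1\le\Lambda/100$ at some time in $[\tau/2,\tau]$. Each weak subclass then has $1-p_{c,1}\ge\frac12e^{-0.022\Lambda}$. By (2) and (7),
$$u_1\ge c_1ke^{-0.022\Lambda}>0.$$
Thus $U_1$ cannot return to zero for a first time at $\tau$. It increases initially, so head 1 is always intact.

Integrate over $[\tau/2,\tau]$ and use $e^\Lambda\le2k^2(1+\tau)$. Treating $\tau\le1$ and $\tau\ge1$ separately gives
$$A_1(\tau)\ge\min\{\Lambda/100,\ k^{0.9}\tau\}.\tag{8}$$

**4. (Hard samples fail.)** Weak subclasses make up at least a fraction $0.49$ of all subclasses. The Paley–Zygmund inequality gives $n^\dagger\ge s^\dagger/2$ with probability at least $1/8$, conditionally on the subclass. On these events, Lemma A.2(a), (6), (8) and $B_c'\le2$ give
$$\widehat F_y\le1.1\min\{C_1\gamma\Lambda,\,2\tau\}+O(\delta),\qquad\widehat F_{-y}\ge\frac\rho2\min\{\Lambda/100,\,k^{0.9}\tau\}-O(\delta).$$
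Take $C_0=1000C_1$. We have $\rho k^{0.9}\ge k^{0.9}/s^*\to\infty$. For $\tau\ge1/(k\ln d)$, the $O(\delta)$ terms are negligible compared with the second minimum times $\rho$. Hence $\widehat F_{-y}>\widehat F_y$ with probability at least $0.49/8-o(1)>1/20$. ∎

## C Upper Bounds

We work in the bounded regime with true expectations. In each proof, the resulting bounds show that this regime is never left.

### C.1 An envelope for the common responses

Suppose the superclass has at least two labels. Define $p^\circ$ and $G^\circ$ by deleting the other superclass's heads from the softmax. The corresponding loss is invariant under adding a constant to all $A_j$. Modulo such constants, it is strictly convex and coercive in $A$. The zeros of $G^\circ(\cdot,B)$ therefore form one line, which depends smoothly on $B$.

**Lemma C.1.** *Let $A^\circ(\tau)$ be a nonnegative, coordinatewise nondecreasing Lipschitz path with $G^\circ(A^\circ,B)=0$. Then $A_j\le A_j^\circ+O(\ln(k(2+\tau)))$.*

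*Proof.* Let $M=\max_j(A_j-A_j^\circ)$, attained at $j$. The function $G_j^\circ$ is increasing in each $A_i$ with $i\ne j$, so
$$G_j^\circ(A,B)\le G_j^\circ(A^\circ+M\mathbf 1,B)=0.$$
The deleted heads have total probability at most $Le^{-A_j/2}$. Hence $G_j\le2kLe^{-A_j/2}\le2kLe^{-M/2}$.

By (4), $M'\le Ck^2e^{-M/2}+O(\delta W)$ almost everywhere. Integrate, using $\delta\int W=o(1)$. ∎

We need two facts about these zeros. First, if all $B_c\le0.11$, then
$$\max_jA_j^\circ-\min_jA_j^\circ=O(\ln k).\tag{9}$$
Indeed, the lowest head has upward term at least $c_1$, and downward term at most $2ke^{-(\max A^\circ-\min A^\circ)/2}$. These terms must be equal.

Second, differentiating $G_j^\circ=0$ along the path gives
$$\sum_{i\ne j}\sum_c\mathbb E\,\xi\,p^\circ_{c,j}p^\circ_{c,i}\,(z_j'-z_i')=0,\qquad z_i'=\xi(A_i^\circ)'+\xi'B_c'\mathbf 1\{c\in i\}.\tag{10}$$

### C.2 Proof of Theorem 4.2

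Write $\gamma=\gamma_{\min}$ and $\chi=\rho\ln k/\gamma\to0$. Since $\rho\ge1/k$, we have $\gamma k\to\infty$. Thus $L\ge4$, and the share $\pi_j$ of each label in its superclass satisfies $1-\pi_j\ge\gamma/2$. For $\tau\le0.1$, all $B_c\le0.11$.

**1. (Common responses.)** Normalize $A_1^\circ=0$. Let $q^\circ$ be the softmax of $A^\circ$, and put $a_i=(A_i^\circ)'$. By (9), $p^\circ_{c,i}$ is within constant factors of $q_i^\circ$.

Apply (10) at the largest and smallest coordinates of $a$, using $B_c'=O(1)$. This gives
$$\sum_iq_i^\circ(\max a-a_i)=O(1),\qquad\sum_iq_i^\circ(a_i-\min a)=O(1).$$
Adding them shows that $\max a-\min a=O(1)$. Since $a_1=0$, all $a_i$ are $O(1)$.

Adding $C\ln k+C\tau$ to every coordinate makes $A^\circ$ nonnegative and nondecreasing. Lemma C.1 gives $\max_jA_j=O(\ln k)$.

**2. (Large labels.)** Let $q_j$ be the softmax probability of head $j$, among all $L$ heads, when $B=0$ and $\xi=1$. The ratios
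$$\frac{H_j^\uparrow}{k\pi_j(1-q_j)},\qquad\frac{H_j^\downarrow}{k(1-\pi_j)q_j},\qquad\frac{\beta_c}{1-q_{\ell(c)}}$$
all lie in $[0.8,1.1]$. Put $J_j=\int_0^{0.1}(1-q_j)$. Then $B_c(0.1)\ge0.7J_{\ell(c)}$.

Suppose $\pi_j\ge2/L$. Whenever $A_j\le0.1$, we have $q_j\le e^{0.1}/L\le0.56\pi_j$, and hence $H_j^\downarrow\le0.8H_j^\uparrow$. So head $j$ is intact. Now $U_j\ge0$ and (2) give $1.2J_j\ge0.7(1-\pi_j)(0.1-J_j)$. Therefore $J_j\ge c_1\gamma$.

**3. (Small labels.)** Consider labels with $\pi_j<2/L\le1/2$. Since $\sum_jq_j\le1$, at most one has $J_j<0.05$. If $L\ge\chi^{-1/4}$, that label has share $o(1)$, and we discard it.

If $L<\chi^{-1/4}$, we use the loss. By (4) and $\delta^2kL=o(1)$,
$$f'\le O(L\delta^2W^2)-\frac{W^2}{2k}\le0.$$
Thus $f\le k\ln L+1$. At least $k/2$ subclasses lie outside label $j$, and each gives its correct label probability at most $1.2(1-q_j)$. Hence $1-q_j\ge c_1/L^2\ge c_1\sqrt\chi$.

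**4. (Test error.)** All but an $o(1)$ fraction of the subclasses now have $B_c\ge c_1\gamma\sqrt\chi$. This is much larger than $\delta$, because $\gamma\chi\ge1/k$. By Lemma A.2(a), their easy samples are classified correctly.

Markov's inequality gives $n^\dagger\le s^\dagger\chi^{-1/4}$ with probability $1-o(1)$. On a hard sample, the wrong superclass then has output $O(\gamma\chi^{3/4}+\delta)=o(\gamma\sqrt\chi)$. ∎

### C.3 Proof of Theorem 4.3

Let the two labels have sizes $K\ge k-K$. By Lemma A.2(c), the $B_c$ within a label agree up to $o(1)$. Write $B_{(1)},B_{(2)}$ for their means and $\beta_{(1)},\beta_{(2)}$ for the means of $\beta_c$. Lemma A.3 gives $B_{(1)}=O(\ln d)$.

**1. (Common responses.)** Put $\Delta=A_1^\circ-A_2^\circ$. By (9), $|\Delta(0)|=O(\ln k)$. In (10), the terms with $c\in2$ increase $\Delta$, so $\Delta'\ge-C\beta_{(1)}$.

Set $\psi=C\ln k+C\int\beta_{(1)}=O(\ln d)$. The path $(\Delta+\psi,\psi)$ satisfies the hypothesis of Lemma C.1, so $A_2=O(\ln d)$. Integrating
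$$A_1'\le Cke^{2A_2-A_1/2},\qquad B_c'\le Ce^{2\max_jA_j-B_c/2}$$
up to $\tau=d$ shows that all responses are $O(\ln d)$.

**2. (Head 1 is intact.)** While it is intact, (3) gives $B_{(1)}\le B_{(2)}+o(1)$. If also $A_1\le0.1$, then
$$H_1^\uparrow\ge\frac{(3-o(1))K}{e^{0.1+B_{(1)}}+3},\qquad H_1^\downarrow\le\frac{(1+o(1))e^{0.1}(k-K)}{e^{B_{(2)}}+3}.$$
So $H_1^\uparrow\ge2H_1^\downarrow$ and $u_1>0$.

**3. (Fine-grained responses.)** The label $j$ with the smaller $A_j$ has $\beta_{(j)}\ge c_1e^{-B_{(j)}}$. Hence
$$(B_{(1)}+B_{(2)})'\ge c_1e^{-B_{(1)}-B_{(2)}}.$$
At $\tau=d$ this gives $B_{(1)}+B_{(2)}\ge\ln d-C$, so $B_{(2)}\ge\frac13\ln d$.

For $c\in2$ we have $1-p_{c,2}\le3p_{c,1}$. Together with $U_1\ge0$ and (2), this gives $KB_{(1)}\ge c_1(k-K)B_{(2)}-o(1)$. Thus every $B_c\ge c_1\gamma_{\min}\ln d$.

By Step 1 and Markov's inequality, the distractor's response is $o(\gamma_{\min}\ln d)$ with probability $1-o(1)$. Lemma A.2(a) completes the proof. ∎

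## D Equal Labels

### D.1 Feature growth

Let $\bar A,\bar B,\bar G$ be the means of $A_j,B_c,G_j$ within a superclass. Put $\omega=\ln^{-3}d$ and
$$\phi=(g-1)e^{\bar A}+g,\qquad Z=e^{\bar A+\bar B}+\phi,\qquad\bar\beta=\phi/Z .$$

**Lemma D.1.** *Throughout training, the $A_j$ agree up to $\omega$, and so do the $B_c$. Moreover, $\bar B'=(1+o(1))\bar\beta$, and*
$$(g-1)(e^{\bar A}-1)+g\bar A=(1+o(1))k\bar B+O(kd^{-2}).\tag{11}$$

*Proof.* Lemma A.3 gives $\bar B=O(\ln d)$. We maintain three conditions, which hold strictly at time zero:
$$e^{\bar A}\le K\ln^{3/2}d,\qquad|A_i-A_j|,\,|B_c-B_{c'}|\le\omega,\qquad|G_i-G_j|\le\bar G/\ln d .$$
They place us in the bounded regime, so we use true expectations. We show that each condition improves strictly while all three hold.

**1. (Means.)** In $\sum_jG_j$, everything cancels except the probability of the other superclass. Hence
$$\bar G=(1+O(\omega))k/Z,\qquad\beta_c=(1+O(\omega))\bar\beta,\qquad\bar G=\Theta(Ke^{-\bar A}\bar\beta).$$
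In particular $\delta W=o(\varepsilon\bar G)$. By (4), all heads are intact and
$$A_j'=G_j+O(\varepsilon\bar G)=(1+o(1))\bar G .$$
Thus $\phi\,d\bar A=(1+o(1))k\,d\bar B$, which integrates to (11). This gives $e^{\bar A}=O(K\ln d)$, improving the first condition. It also gives $\bar\beta=O(\bar G\ln d)$.

**2. (Spread of $B$.)** Let $\Pi$ exchange two labels together with their subclasses, and write $\theta'=-\nabla f(\theta)+e$. Since $f$ is convex and $\Pi$-invariant,
$$\frac{d}{d\tau}\|\theta-\Pi\theta\|\le\|e-\Pi e\|=O\big(\varepsilon(\bar G+\sqrt K\bar\beta)\big).$$
Integration gives $\|\theta-\Pi\theta\|=O(\varepsilon\sqrt K\ln d)$. So one of the $K$ exchanged pairs of subclasses differs by $O(\varepsilon\ln d)$. By Lemma A.2(c), all $B_c$ agree up to $O(\varepsilon\ln d)=o(\omega)$.

**3. (A derivative estimate.)** Let $\bar\theta$ have constant coordinates $\bar A$ and $\bar B$. Each partial derivative of $G_j$ is a sum of terms of one sign, involving products $p_{c,j}p_{c,i}$ or $p_{c,j}(1-p_{c,j})$. On the segment from $\bar\theta$ to $\theta$, it therefore stays within a factor $1+O(\omega)$ of its value at $\bar\theta$.

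At $\bar\theta$, the absolute values of these derivatives sum to $O(K\bar\beta)$. The subclasses outside label $j$ alone give
$$-\frac{\partial G_j}{\partial A_j}\ge c_1(k-K)\frac{e^{\bar A}}Z\ge c_1K\bar\beta .$$
Also $\partial G_j/\partial A_i\ge0$ for $i\ne j$. By symmetry at $\bar\theta$, the derivative of $G_i-G_j$ in a direction $(a,b)$, anywhere on the segment, is
$$-\mu(a_i-a_j)+O(K\bar\beta)\big(\max b-\min b+\omega\|(a,b)\|_\infty\big),\qquad\mu=\Theta(K\bar\beta).\tag{12}$$

**4. (Spread of $A$.)** Integrating (12) along the segment gives
$$G_i-G_j=-\mu(A_i-A_j)+o(\omega K\bar\beta).$$
If $A_i-A_j\ge\omega/2$, then $(A_i-A_j)'=G_i-G_j+O(\varepsilon\bar G)<0$. So the spread stays at most $\omega/2$. We also obtain $|G_i-G_j|=O(\omega e^{\bar A}\bar G)$.

**5. (Spread of $G$.)** Suppose $G_i-G_j\ge\bar G/(2\ln d)$. Step 4 forces $e^{\bar A}\ge c_1\ln^2d$, and then Step 1 forces $K\ge c_1\ln d$. Apply (12) in the direction $\theta'$:
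$$(G_i-G_j)'\le-\mu(G_i-G_j)+O(K\bar\beta\,\omega\bar G\ln d)\le-c_1K\bar\beta\,\bar G/\ln d .$$
Meanwhile, $\bar G$ is a sum of positive terms whose logarithmic derivatives are $O(\|\theta'\|_\infty)$. Therefore
$$|\bar G'|=O(\bar G(\bar G+\bar\beta))=O\big(K\bar\beta\bar G(e^{-\bar A}+1/K)\big)=o(K\bar\beta\bar G).$$
So $G_i-G_j-\bar G/(2\ln d)$ is decreasing whenever it is nonnegative. It starts negative, so the third condition improves by a factor of two. ∎

### D.2 Proof of Theorem 4.4

Lemma D.1 gives
$$\frac{d\tau}{d\bar B}=(1+o(1))\Big(1+\frac{e^{\bar B}}{g-1+ge^{-\bar A}}\Big).\tag{13}$$
For $\tau\ge1/(k\ln d)$, (11) also gives $\bar A\ge\ln(1+K\bar B/3)$. With probability $1-o(1)$, a hard sample has $n^\dagger=(1+O(\varepsilon))\rho s^*$.

**Early times.** For $1/(k\ln d)\le\tau\le10$, (13) gives $\bar B=\Theta(\tau)$. Since $K\to\infty$, we have $\bar A/\tau\to\infty$ uniformly. Also $B_c\le2\tau$ and $\delta=o(\tau)$. By Lemma A.2(a), hard samples are misclassified.

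**Later times.** For $\tau\ge10$ we have $\bar B\ge1$. Moreover, $\bar A\to\infty$ as soon as $\bar B\ge K^{-1/2}$. Equations (11) and (13) yield
$$\bar A=\ln\frac{k\bar B}{g-1}+o(1),\qquad\tau=(1+o(1))S(\bar B),\qquad S(b)=b+\frac{e^b-1}{g-1}.$$
These relations hold in both superclasses. Since $S$ is convex with $S(0)=0$, their two values of $\bar B$ have ratio $1+o(1)$. Lemma A.2(a) now gives
$$\widehat F_y-\widehat F_{-y}=R(\bar B)+o(1),\qquad R(b)=b-\rho\ln\frac{kb}{g-1}.$$

The function $R$ is convex, and $R(1)\to-\infty$. Its larger zero satisfies $b^*=(1+o(1))\rho\ln K$, with $R'(b^*)\to1$. For any fixed $\lambda'>0$, it follows that
$$R\le-\lambda'/2\ \text{ on }[1,b^*-\lambda'],\qquad R\ge\lambda'/2\ \text{ on }[b^*+\lambda',\infty).$$
The identity $e^{b^*}=(kb^*/(g-1))^\rho$ gives $S(b^*)=(1+o(1))\tau^*$.

Finally, $S'/S\le2$ on $[1,\infty)$. Take $\lambda'=\lambda/10$. Then $\tau\le(1-\lambda)\tau^*$ implies $\bar B\le b^*-\lambda'$, and $\tau\ge(1+\lambda)\tau^*$ implies $\bar B\ge b^*+\lambda'$. This proves both claims. ∎
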